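\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathcal B}
\newcommand{\PP}{\mathbb P}

\title{Geometric Containment of Generative Hallucinations Beyond Compactness, with Application to Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
The main theorem of Statistically Meaningful Geometry (SMG), due to Cheng, Niu, Tong and Yau, asserts that horizontal natural-gradient training keeps out-of-distribution predictions bounded for all time, independently of the number $W$ of weights. Its proof takes for granted that the trajectory stays in a compact set, and the assertion fails for a network with one weight. We prove that a stronger conclusion holds generically, without compactness. For every finite-dimensional o-minimal model, every number of observations and almost every observation operator, all horizontal trajectories have finite length, bounded linearly in the initial state and the labels. Hence the predictions converge at every input. This includes the over-parameterized regime, where the loss can have unbounded sublevel sets. For a network of degree $p$ in its weights with a $d$-dimensional base manifold, a Gaussian perturbation of size $\varepsilon$ of any observation operator gives escape probability at most $p^{O(d)}/(\varepsilon R)$ at radius $R$, whatever $W$ is. The power of $R$ is optimal, and so is the order $d\log p$ of the logarithm of the constant. We also remove, for almost every design, the boundedness hypothesis in the convergence theory of nonconvex projected gradient descent for least squares. Finally, we prove containment for almost every ordinary sample, of any size, for a class of long-context Transformers.
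\end{abstract}

\noindent\textbf{Key Phrases:} Hallucination Containment; Horizontal Natural Gradient; Regularity at Infinity; O-minimal Geometry; Smoothed Analysis; Projected Gradient Descent.

\section{Introduction: Containment on an Unbounded Base Manifold}

An over-parameterized model can fit its data in many ways, and the fits may differ arbitrarily at unseen inputs. A bound on out-of-distribution (OOD) predictions must then come from the training dynamics. Cheng, Niu, Tong and Yau \cite{SMG} propose to obtain it by removing from each update the directions that do not change the predictor. On the base manifold $\B$ of predictors, this horizontal flow is Amari's natural gradient flow \cite{Amari}. Their theorem on the geometric containment of hallucinations \cite[\S8.3]{SMG} states that the predictor $h_t$ satisfies
\begin{equation}\label{eq:smg}
\sup_{t\ge0}\int_{X_{\rm OOD}}|h_t(x)-h_0(x)|^2\,dx\le K_{\B}<\infty,
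\end{equation}
with $K_\B$ independent of the number $W$ of weights.

\subsection{The Compactness Gap}

The proof of \eqref{eq:smg} asserts that the trajectory lies in a compact geodesic ball. This is the whole difficulty. A base manifold with a free output layer is unbounded. When the number $n$ of observations is below its dimension $d$, the sublevel sets of the loss may be unbounded too. For instance, fewer than $m$ linear observations of an $m\times m$ matrix always annihilate a ray of rank-one matrices. Section~\ref{sec:fail} gives smooth identifiable models on which the horizontal flow does escape, so \eqref{eq:smg} is false as stated.

\subsection{What Is Proved? A Snapshot}

Write the loss as $\frac12|Lh-y|^2$, where the linear operator $L$ takes $n$ observations of the predictor. Escape turns out to require an exceptional alignment between $L$ and the geometry of $\B$ at infinity.

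\begin{enumerate}
\item \textbf{Generic containment.} For every finite-dimensional definable model, every $n$ and almost every $L$, all horizontal trajectories satisfy
\[
\int\sup_x|\dot h_t(x)|\,dt\le K(1+\|h_0\|+|y|)
\]
(Theorem~\ref{thm:main}). One constant serves all labels and all initializations. Projected gradient descent with finite steps is also bounded, and converges (Theorem~\ref{thm:pgd}).
\item \textbf{The size of the constant.} For networks polynomial in their weights, we bound the escape probability explicitly in terms of the degree and of $d$, with no dependence on $W$, $n$ or the ambient dimension. A lower bound of the same form holds (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item \textbf{Ordinary samples.} Point evaluations are special operators and need a separate argument. We prove containment for almost every sample, of any size, for sliding-window Transformers with mean pooling and a long enough context. The attention may be linear with unrestricted weights, or softmax with bounded hidden weights and a free readout (Theorem~\ref{thm:points}).
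\end{enumerate}

\subsection{An Evaluation Against Earlier Work}

\subsubsection{Beyond the SMG Containment Theorem}
We replace the compactness assertion of \cite{SMG} by a proof that is valid outside a null set, and show that the null set cannot be removed. The conclusion is stronger than \eqref{eq:smg}: it controls the total variation of the predictions, uniformly over inputs, and gives their convergence.

\subsubsection{Beyond Boundedness Hypotheses in Optimization}
The general convergence theorems of tame optimization assume that the trajectory is bounded or has a cluster point \cite{Kurdyka,ABS,SU}. Boundedness has been obtained for particular models \cite{JL}, from restricted isometry \cite{JMD}, and near initialization for natural-gradient and Gauss--Newton methods \cite{ZMG,Cayci}. We know of no earlier theorem that gives it for all definable models, all $n$ and all initializations. Transfer inequalities such as \cite{KZZ} bound OOD error by population error. No inequality of that kind with the empirical error is available once a sublevel set is unbounded.

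\subsubsection{Beyond Sard Theorems at Infinity}
Our regularity condition is modeled on Rabier's condition for Ehresmann fibrations \cite{Rabier}. Kurdyka, Orro and Simon \cite{KOS} proved that almost every \emph{value} of a semialgebraic map is regular at infinity. Here that means generic labels, which do not suffice (Example~\ref{ex:poly}). We vary the observations and obtain regularity over all values at once.

Several tools are borrowed. Section~\ref{sec:regular} adapts the argument by which Thom stratifications are constructed \cite{Loi}. The passage from boundedness to finite length is the talweg argument of \cite{Kurdyka,DK}. Our discriminant is a version of the associated hypersurfaces of \cite{GKZ}, and its use follows the condition-number method of \cite{Burgisser,BCL}. Lemma~\ref{lem:tube} comes from \cite{Kane,KM}, and Lemma~\ref{lem:analytic} from \cite{FN,FY}.

\subsection{Outline of the Paper}
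Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:regular} proves generic regularity at infinity, and Section~\ref{sec:dyn} derives containment from it. Section~\ref{sec:quant} estimates the constant. Section~\ref{sec:trans} treats counterexamples and Transformers, and Section~\ref{sec:end} lists what remains open.

\section{The Framework of Tame Statistical Models}\label{sec:frame}

Fix an o-minimal expansion of the real field that contains the restricted analytic functions, $\exp$ and the error function; one exists by \cite{Speissegger}. \emph{Definable} refers to this structure. Networks built from polynomials, ReLU, GELU, softmax and layer normalization are definable. We use these standard facts \cite{vdD}:
\begin{itemize}
\item definable functions of one variable are piecewise monotone;
\item definable sets and maps admit finite $C^1$ cell decompositions, uniformly in parameters;
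\item elements can be selected definably from a definable family of nonempty sets;
\item dimension obeys the fiber formula, and $\dim(\overline A\setminus A)<\dim A$ for $A\ne\emptyset$.
\end{itemize}
In particular, a definable set of positive Lebesgue measure contains an open box.

\subsection{The Base Manifold and Its Fisher Geometry}

The input space $X$ is a compact cube or a finite set. It contains $X_{\rm OOD}$ and the support of the input law $P$. Outputs are scalar; when $X$ is finite, vector outputs are included by enlarging $X$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_\infty$ for the supremum over $X$, and $\|\cdot\|$ for the $L^2(P)$ norm. The last is the Fisher--Rao norm of the Gaussian regression model of \cite[\S8.1]{SMG} with unit noise.

\begin{definition}[Model]
A model consists of a definable set $\Omega\subset\R^W$, partitioned into finitely many definable $C^1$ submanifolds called strata, and a $C^1$ map $\pi:w\mapsto h_w$ from a definable open neighborhood of $\Omega$ to $C(X)$. Its base is $\B=\pi(\Omega)$. Let $T_w$ be the image under $d\pi_w$ of the tangent space of the stratum through $w$, and put $d=\max_w\dim T_w$.
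\end{definition}

\begin{assumption}[Tameness]\label{as:tame}
There are a bounded linear map $E:C(X)\to\R^N$, with $E\pi$ definable, and a constant $C_0$ such that
\[
\|f\|_\infty\le C_0|Ef|\le C_0^2\|f\|\qquad\text{for all }f\in\B\cup\textstyle\bigcup_wT_w .
\]
\end{assumption}

Since $\|f\|\le\|f\|_\infty$, the three norms are then equivalent on these functions.

We call a model \emph{finite-dimensional} if $\pi$ is a definable map into a finite-dimensional space $H\subset C(X)$ on which $\|\cdot\|$ is a norm. Such a model is tame, and we identify $H$ isometrically with $\R^N$. Polynomial networks are examples when $P$ has a density. So is every definable set $\B\subset H$, with $\Omega=\B$ and $\pi$ the identity. This covers every definable Transformer on a finite set of token sequences, when $P$ has full support.

\subsection{Horizontal Trajectories}

An \emph{observation operator} is a bounded linear map $L:C(X)\to\R^n$. For a finite-dimensional model, only its restriction to $H$ matters, and this is an $n\times N$ matrix. An ordinary sample gives $Lh=(h(x_1),\dots,h(x_n))$. For $v\in\R^n$, let $g_w(v)\in T_w$ represent the functional $f\mapsto\langle v,Lf\rangle$ on $T_w$ in the Fisher inner product. Thus
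\begin{equation}\label{eq:g}
\|g_w(v)\|=\max\{\langle v,Lf\rangle:f\in T_w,\ \|f\|\le1\}.
\end{equation}
In a finite-dimensional model, $g_w(v)$ is the orthogonal projection of $L^\top v$ onto $T_w$.

\begin{definition}[Horizontal Trajectory]
A horizontal trajectory with labels $y\in\R^n$ is a locally absolutely continuous curve $w:[0,t_*)\to\Omega$, $t_*\le\infty$, such that $h_t=h_{w(t)}$ satisfies
\begin{equation}\label{eq:flow}
\dot h_t=-g_{w(t)}(r_t),\qquad r_t=Lh_t-y,
\end{equation}
for almost every $t$.
\end{definition}

If $\pi$ is a submersion onto a manifold, \eqref{eq:flow} is the base flow of \cite{SMG}, up to a constant change of time. The definition also admits singular points and constraints on the weights. Our bounds apply to every solution, so uniqueness is not needed. By \eqref{eq:flow}, $|r_t|$ is nonincreasing, and at almost every time with $r_t\ne0$,
\begin{equation}\label{eq:decay}
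-\frac{d}{dt}|r_t|=\|\dot h_t\|\,\big\|g_{w(t)}(r_t/|r_t|)\big\|.
\end{equation}

\section{Regularity of the Observation Operator at Infinity}\label{sec:regular}

By \eqref{eq:decay}, a trajectory can travel far only through places where $g_w(v)$ is small for some unit vector $v$. We show that generically there are no such places near infinity on a sublevel set of the loss. The model is tame throughout this section.

\begin{definition}[Regular Operator]
The operator $L$ is regular if there are $c,R_0>0$ such that
\begin{equation}\label{eq:reg}
\frac{|Lh_w|}{\|h_w\|}+\|g_w(v)\|\ge c\qquad\text{whenever }\|h_w\|\ge R_0,\ |v|=1 .
\end{equation}
\end{definition}

Regularity is unchanged if, in \eqref{eq:g} and \eqref{eq:reg}, the norm $\|\cdot\|$ is replaced by an equivalent one, such as $|E\,\cdot|$.

\subsection{Limits of Definable Families}

\begin{lemma}[Generic Convergence of Derivatives]\label{lem:der}
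Let $Z$ be an open box and let $F:Z\times(0,s_0)\to\R^l$ be definable and $C^1$. Suppose that $F(z,s)$ has a finite limit $F_0(z)$ as $s\to0$, for every $z$. Then there is $z\in Z$ at which $F_0$ is differentiable and $\partial_zF(z,s)\to\partial_zF_0(z)$.
\end{lemma}

\begin{proof}
The map $F_0$ is definable, hence $C^1$ on a smaller box. Subtracting it, we may assume $F_0=0$. For indices $i,j$, a sign, and an integer $k>1/s_0$, consider the relatively closed set
\[
\{z:\ \pm\partial_{z_j}F^i(z,s)\ge1/k\ \text{ for all }0<s<1/k\}.
\]
It contains no segment parallel to the $j$th axis, because $F^i$ tends to zero at both ends of such a segment. So it is nowhere dense. By Baire's theorem, some $z$ lies in none of these sets. At this point $\partial_{z_j}F^i(z,s)$ has a limit in $[-\infty,\infty]$ by piecewise monotonicity, and the limit must be zero.
\end{proof}

\subsection{The Generic Regularity Theorem}

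Let $(L_z)$ be a family of observation operators, indexed by a definable open subset of a Euclidean space. Suppose that $\Phi(z,w)=L_zh_w$ is definable and $C^1$. Call $z$ \emph{flat} if there are $w_k\in\Omega$ and unit vectors $v_k$ with
\begin{equation}\label{eq:flat}
\|h_{w_k}\|\to\infty,\qquad
\frac{\Phi(z,w_k)}{\|h_{w_k}\|}\to0,\qquad
\frac{\langle v_k,\partial_{z_j}\Phi(z,w_k)\rangle}{\|h_{w_k}\|}\to0\quad\text{for all }j.
\end{equation}
Flatness does not involve the tangent spaces of the model, which makes it much easier to test than regularity.

\begin{theorem}[Generic Regularity]\label{thm:generic}
For almost every $z$, either $L_z$ is regular or $z$ is flat.
\end{theorem}

\begin{proof}
In this proof we use $|E\,\cdot|$ in place of $\|\cdot\|$. Neither property changes, and both become definable conditions on $z$. For $s>0$ put
\[
m(z,s)=\min\Big\{1,\ \inf\big\{s|\Phi(z,w)|+\|g_w(v)\|:\ w\in\Omega,\ |Eh_w|=1/s,\ |v|=1\big\}\Big\},
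\]
where $g_w$ is formed with $L_z$. This function is definable, so it has a limit as $s\to0$. The limit is zero exactly when $L_z$ is not regular.

Suppose the theorem fails. Then there is an open box $Z$ of parameters that are neither regular nor flat. Where $m<1$, choose $w(z,s)$ and $v(z,s)$ definably so that they attain the infimum to within $s$. Take a $C^1$ cell decomposition adapted to these maps, to the strata containing their values, and to $\{s=0\}$. Consider the band immediately above $s=0$ over an open cell of $Z$. It shows that, after shrinking $Z$, the map $w$ is defined and $C^1$ on some $Z\times(0,s_0)$ and takes values in one stratum. Put
\[
U(z,s)=sEh_{w(z,s)},\qquad V(z,s)=s\,\Phi(z,w(z,s)).
\]
For every $z\in Z$, as $s\to0$, the unit vector $U$ converges, $V\to0$, and $\|g_w(v)\|\to0$. Lemma~\ref{lem:der}, applied to $(U,V)$, gives a point $z$ at which $\partial_zU$ stays bounded and $\partial_zV\to0$.

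Let $f_j=s\,d\pi_w(\partial_{z_j}w)$. Then $f_j\in T_w$ and $Ef_j=\partial_{z_j}U$. The chain rule gives $\partial_{z_j}V=s(\partial_{z_j}\Phi)(z,w)+L_zf_j$. Therefore
\[
s\,|\langle v,(\partial_{z_j}\Phi)(z,w)\rangle|\le|\partial_{z_j}V|+\|g_w(v)\|\,|\partial_{z_j}U|\longrightarrow0 .
\]
So $z$ is flat, a contradiction.
\end{proof}

\begin{corollary}\label{cor:ae}
For a finite-dimensional model and any $n$, almost every $L\in\R^{n\times N}$ is regular.
\end{corollary}

\begin{proof}
Take $z=L$. The last condition in \eqref{eq:flat} says that $v_kh_{w_k}^\top/\|h_{w_k}\|\to0$. These matrices have norm one, so no $z$ is flat.
\end{proof}

\section{Dynamic Containment of Horizontal Learning}\label{sec:dyn}

\subsection{The Horizontal Flow}

\begin{theorem}[Generic Containment of Generative Hallucinations]\label{thm:main}
Let the model be tame and let $L$ be regular. There is a constant $K$ such that every horizontal trajectory, with any labels $y$, satisfies
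\begin{equation}\label{eq:main}
\int_0^{t_*}\|\dot h_t\|_\infty\,dt\le K(1+\|h_0\|+|y|).
\end{equation}
In particular $h_t$ converges uniformly on $X$, and the left side of \eqref{eq:smg} is at most $K^2(1+\|h_0\|+|y|)^2$ times the volume of $X_{\rm OOD}$. For a finite-dimensional model this holds for every $n$ and almost every $L$.
\end{theorem}

\begin{proof}
\emph{Stage 1: the trajectory is bounded.} We have $|Lh_t|\le|y|+|r_0|$. Put
\begin{equation}\label{eq:R1}
R_1=\max\{R_0,\ \|h_0\|,\ 2(|y|+|r_0|)/c\}.
\end{equation}
When $\|h_t\|\ge R_1$, condition \eqref{eq:reg} gives $\|g_{w(t)}(v)\|\ge c/2$ for all unit $v$. By \eqref{eq:decay}, $\|\dot h_t\|\le-(2/c)\frac d{dt}|r_t|$ at almost all such times. Integrating from the last time at which $\|h\|\le R_1$, we get
\[
\|h_t\|\le R_1+2|r_0|/c .
\]
Tameness gives $|r_0|\le|y|+C\|h_0\|$. Hence $|Eh_t|\le R:=K_1(1+\|h_0\|+|y|)$, with $K_1$ independent of the trajectory.

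\emph{Stage 2: the length is $O(R)$.} Let $\mathcal L(w)=\frac12|Lh_w-y|^2$ and
\[
\sigma(w)=\max\{\langle Lh_w-y,Lf\rangle:f\in T_w,\ |Ef|\le1\}.
\]
Let $J$ be the set of values of $\mathcal L$ on $\{w\in\Omega:|Eh_w|\le R\}$. For $\lambda\in J$, let $\varphi(\lambda)$ be the infimum of $\sigma$ on the part of this set where $\mathcal L=\lambda$. Given $\epsilon>0$, choose a point $\bar w(\lambda)$ of that part with $\sigma\le\varphi(\lambda)+\epsilon$, definably in $(\lambda,y,R,\epsilon)$.

By cell decomposition, $J$ splits into at most $M$ points and intervals, where $M$ is independent of $y,R,\epsilon$, with the following property. On each interval $\bar w$ is $C^1$, it stays in one stratum, and all coordinates of $Eh_{\bar w}$ are monotone. Differentiating $\mathcal L(\bar w(\lambda))=\lambda$ gives
\[
1\le(\varphi(\lambda)+\epsilon)\,\Big|\frac d{d\lambda}Eh_{\bar w(\lambda)}\Big|.
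\]
Each coordinate varies by at most $2R$ on each interval. Integrating and letting $\epsilon\to0$ yields $\int_Jd\lambda/\varphi(\lambda)\le2MNR$.

Along the trajectory, $-d\mathcal L/dt=\|\dot h_t\|^2$ and $\|\dot h_t\|\ge\sigma(w(t))/C_0\ge\varphi(\mathcal L)/C_0$. The monotone substitution $\lambda=\mathcal L(w(t))$ gives
\[
\int\|\dot h_t\|\,dt\le C_0\int_J\frac{d\lambda}{\varphi(\lambda)}\le2C_0MNR .
\]
Since $\dot h_t\in T_{w(t)}$, tameness turns this into \eqref{eq:main}. The last assertion is Corollary~\ref{cor:ae}.
\end{proof}

\begin{remark}[Independence of $W$]
Suppose that a finite-dimensional model is a submersion onto a submanifold $\B\subset H$. Each trajectory then projects to a trajectory of the model $(\B,\mathrm{id})$. So $K$ and the exceptional null set can be chosen from the base alone, and are the same for all such parameterizations.
\end{remark}

\begin{remark}[Other Losses]
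A differentiable loss of $Lh$, even a time-dependent one, leads to $\dot h_t=g_{w(t)}(v_t)$ for some $v_t$. Then $|L\dot h_t|\ge\|\dot h_t\|\,\|g_{w(t)}(v_t/|v_t|)\|$ when $v_t\ne0$. For regular $L$, Stage 1 gives $\|h_t\|\le K(1+\|h_0\|+\int_0^t|L\dot h_s|\,ds)$. Thus OOD predictions are controlled by the distance traveled by the training predictions.
\end{remark}

\subsection{Finite Learning Rates}

A finite step leaves the base and must be projected back onto it.

\begin{theorem}[Containment with Finite Steps]\label{thm:pgd}
Let $\B\subset\R^N$ be closed and definable, and let $n\ge1$. For almost every $L$ and every $0<\eta<\|L\|_{\rm op}^{-2}$, there is $K$ with the following property. For all $y$ and $h_0\in\B$, every sequence
\[
h_{k+1}\in\operatorname{Proj}_\B\big(h_k-\eta L^\top(Lh_k-y)\big)
\]
satisfies $\sup_k\|h_k\|\le K(1+\|h_0\|+|y|)$ and converges.
\end{theorem}

\begin{proof}
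Partition $\B$ into strata, and let $L$ be regular for $(\B,\mathrm{id})$. Put $\Delta_k=h_{k+1}-h_k$, $r_k=Lh_k-y$ and $a=1/\eta-\|L\|_{\rm op}^2>0$. Comparing $h_{k+1}$ with $h_k$ in the projection gives $\|\Delta_k\|^2+2\eta\langle r_k,L\Delta_k\rangle\le0$. Hence
\[
a\|\Delta_k\|^2\le|r_k|^2-|r_{k+1}|^2\le2|r_k|\,(|r_k|-|r_{k+1}|).
\]
Also, $\Delta_k+\eta L^\top r_k$ is normal to the stratum at $h_{k+1}$, so $\eta\|g_{h_{k+1}}(r_k)\|\le\|\Delta_k\|$. If $\|h_{k+1}\|\ge R_1$, with $R_1$ as in \eqref{eq:R1}, then \eqref{eq:reg} gives $|r_k|\le2\|\Delta_k\|/(c\eta)$. For these steps,
\[
\|\Delta_k\|\le\frac4{ac\eta}(|r_k|-|r_{k+1}|).
\]
Summing from the last iterate of norm at most $R_1$ gives $\|h_k\|\le R_1+4|r_0|/(ac\eta)$.

Finally, a bounded gradient-projection sequence converges if the step is below the reciprocal Lipschitz constant of the gradient and the constrained objective has the Kurdyka--\L ojasiewicz property \cite[\S5]{ABS}. Lower semicontinuous definable functions have this property \cite{BDLS}.
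\end{proof}

\begin{example}[Low-Rank Matrices]
Let $\B$ consist of the matrices of rank at most $r$. The iteration is then singular value projection \cite{JMD}. With Gaussian measurements it almost surely converges from every initialization and for all labels, however few the measurements are. The limit need not be a global minimizer.
\end{example}

\section{The Size of the Containment Constant}\label{sec:quant}

We now make the independence of $W$ quantitative. Let $\pi:\R^W\to H=\R^N$ be polynomial of degree at most $p$, with a single stratum and $d\ge1$. For a network with a fixed polynomial activation, $p$ depends on the depth and not on the widths.

Call a trajectory \emph{full-rank} if $\dim T_{w(t)}=d$ for almost every $t$. This is automatic under the submersion assumption of \cite{SMG}. Define
\[
K_\B(L)=\sup\big\{\|h_t\|:\ \text{full-rank horizontal trajectories with }\|h_0\|,\,|Lh_0|,\,|y|\le1\big\}.
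\]
The initial state and the labels may depend on $L$. Translating or scaling $\pi$ preserves $p$ and $d$, so the results apply at any fixed center and scale. Below, $C$ denotes absolute constants, matrices and tensors carry the Frobenius norm, and $\PP$ means outer probability where needed.

\subsection{A Discriminant Whose Degree Does Not Depend on $W$}

Put $T_w^0=T_w\cap h_w^\perp$. We use three facts about complex affine varieties, where the degree is the sum of the degrees of the components \cite{Heintz}. The degree is at most the product of the degrees of the defining equations. It does not increase on passing to the closure of a linear image. A proper subvariety of degree $k$ lies in a hypersurface of degree at most $k$.

\begin{lemma}[Discriminant]\label{lem:disc}
There is a nonzero real polynomial $q(\tau,L)$ of degree at most $(2p)^{2d+1}$ such that $q(\|h_w\|^2,L)=0$ whenever
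\[
\dim T_w=d,\qquad h_w\not\perp T_w,\qquad Lh_w=0,\qquad L(T_w^0)\ne\R^n .
\]
\end{lemma}

\begin{proof}
Here $\dim T_w^0=d-1$. If $n>d$, the first $d$ rows of $L$ satisfy the same conditions, so we may assume $n\le d$. Complexify $\pi$ and extend the inner product bilinearly. The maximal rank is still $d$.

Choose $w_0$ of rank $d$, and a $d$-dimensional affine subspace through $w_0$ on whose direction $d\pi_{w_0}$ is injective. Let $F:\C^d\to\C^N$ be the restriction of $\pi$ to it, and put $Q=\sum_iF_i^2$. Consider the equations
\[
\tau=Q(z),\qquad LF(z)=0,\qquad v^\top L\,DF(z)=\lambda\,DQ(z),\qquad v_1=1
\]
in $(z,v,\lambda,\tau,L)$. Let $I$ be the Zariski-open part of their solution set on which $DF$ is injective, $Q\ne0$ and $DQ\ne0$. Its closure is a union of components of the solution set, so it has degree at most $(2p)^{1+n+d}\le(2p)^{2d+1}$.

The pair $(z,v)$ ranges over a set of dimension $d+n-1$. Given this pair, $L$ must annihilate $F(z)$, and $v^\top L$ must annihilate the $(d-1)$-dimensional space $DF(z)(\ker DQ(z))$. That space is orthogonal to $F(z)$, and does not contain it because $Q(z)\ne0$. So these are $n+d-1$ independent linear conditions on $L$. The values of $\lambda$ and $\tau$ are then determined. Thus $\dim I\le nN$. The projection of $I$ to $(\tau,L)\in\C^{1+nN}$ therefore lies in a hypersurface $\{q=0\}$ of the stated degree.

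To pass from $F$ to $\pi$, let $\Omega'\subset\C^W$ be the nonempty Zariski-open set where the rank is $d$, $h_w\cdot h_w\ne0$ and $h_w\not\perp T_w$. The triples $(w,v,L)$ with
\[
w\in\Omega',\qquad v\in\C^n\setminus\{0\},\qquad Lh_w=0,\qquad v^\top L|_{T_w^0}=0
\]
form a holomorphic vector bundle over a connected manifold. By the constant rank theorem, each pair $(h_w,T_w)$ with $w$ near $w_0$ equals $(F(z),\operatorname{im}DF(z))$ for some $z$. Hence $q(h_w\cdot h_w,L)$ vanishes on the nonempty open part of the bundle where $w$ is near $w_0$ and $v_1\ne0$. By the identity theorem it vanishes on the whole bundle. A nonzero real or imaginary part of $q$ is the required polynomial.
\end{proof}

\subsection{A Dimension-Free Tube Estimate}

The next lemma follows from the derivative estimates of Kane \cite{Kane} and Kelley and Meka \cite{KM}. We include their argument.

\begin{lemma}[Gaussian Tubes]\label{lem:tube}
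Let $q\ne0$ be a real polynomial of degree at most $k$, and let $G$ be a standard Gaussian vector. Then $\PP\{\operatorname{dist}(G,\{q=0\})\le s\}\le Ck^3s$ for all $s>0$.
\end{lemma}

\begin{proof}
We first show that a vector-valued polynomial $f$ of degree at most $k$ satisfies
\begin{equation}\label{eq:kane}
\PP\{|\nabla f(G)|>M|f(G)|\}\le Ck^2/M .
\end{equation}
Take further independent standard Gaussian vectors $\gamma,G'$, and put
\[
\psi(\theta)=\langle\gamma,f(G\cos\theta+G'\sin\theta)\rangle .
\]
If this trigonometric polynomial is nonzero, factoring it gives $|\psi'/\psi|\le k+\sum_j|e^{i\theta}-\zeta_j|^{-1}$, with at most $2k$ roots $\zeta_j$. For $M\ge2k$, the inequality $|\psi'|>M|\psi|$ thus puts $e^{i\theta}$ within $4k/M$ of a root. So it holds on a fraction at most $Ck^2/M$ of the circle. That bound is trivial if $M<2k$ or $\psi=0$. By rotation invariance, $\PP\{|\psi'(0)|>M|\psi(0)|\}\le Ck^2/M$.

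Given $G$, the variable $\psi'(0)$ has second moment $|\nabla f(G)|^2$ and fourth moment at most $9|\nabla f(G)|^4$. By the Paley--Zygmund inequality, $|\psi'(0)|\ge|\nabla f(G)|/2$ with probability at least $1/16$. Also $|\psi(0)|>3|f(G)|$ has probability below $1/32$. On the event in \eqref{eq:kane}, we therefore have $|\psi'(0)|>(M/6)|\psi(0)|$ with conditional probability at least $1/32$. This proves \eqref{eq:kane}.

Apply it to $\nabla^jq$ for $0\le j<k$, with $M=1/(2s)$. Outside an event of probability $Ck^3s$, we have $q(G)\ne0$ and $|\nabla^jq(G)|\le M^j|q(G)|$ for all $j$. Taylor's formula then gives $|q(G+x)-q(G)|\le(e^{1/2}-1)|q(G)|<|q(G)|$ for $|x|\le s$.
\end{proof}

\subsection{Upper and Lower Bounds on the Escape Probability}

\begin{theorem}[Width-Independent Containment Bound]\label{thm:upper}
Let $L=L_0+\varepsilon G$, where $L_0$ is any $n\times N$ matrix, $\varepsilon>0$, and $G$ has independent standard Gaussian entries. For every $R\ge2$,
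\[
\PP\{K_\B(L)>R\}\le\frac{C\,(2p)^{6d+3}}{\varepsilon R}.
\]
\end{theorem}

\begin{proof}
Take $q$ from Lemma~\ref{lem:disc}. Let $\delta(\rho)$ be the distance from $L$ to $\{q(\rho^2,\cdot)=0\}$, and let
\[
A=\{\rho\in[R/2,R]:\delta(\rho)\le16/R\}.
\]
The polynomial $q(\rho^2,\cdot)$ is nonzero for all but finitely many $\rho$. Lemma~\ref{lem:tube} and Fubini's theorem bound the expected length of $A$ by $C(2p)^{6d+3}/\varepsilon$. By Markov's inequality, it suffices to show that $K_\B(L)>R$ forces $A$ to have length at least $3R/10$.

Consider an admissible trajectory for which $\rho(t)=\|h_t\|$ exceeds $R$ at some time. It has $\rho(0)\le R/2$, $|r_0|\le2$ and $|Lh_t|\le3$. At almost every time with $\rho>0$ and $\dot\rho\ne0$, we have $r_t\ne0$, $\dim T_w=d$ and $h_t\not\perp T_w$. Put $u=h_t/\rho$ and $v=r_t/|r_t|$, and let $b$ be the orthogonal projection of $L^\top v$ onto $T_w^0$. The matrix
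\[
L'=L-(Lu)u^\top-vb^\top
\]
satisfies $L'u=0$ and $v^\top L'|_{T_w^0}=0$. So $q(\rho^2,L')=0$, and
\[
\delta(\rho)\le|Lu|+\|b\|\le3/\rho+\|g_w(v)\| .
\]
If $\rho\in[R/2,R]\setminus A$, this gives $\|g_w(v)\|\ge10/R$. Then \eqref{eq:decay} gives $-\frac d{dt}|r_t|\ge(10/R)|\dot\rho|$.

The absolutely continuous function $\rho$ takes every value in $[R/2,R]$. Integrating over the times at which $\rho\in[R/2,R]\setminus A$ shows that this set has length at most $(R/10)|r_0|\le R/5$. Hence $A$ has length at least $3R/10$.
\end{proof}

\begin{theorem}[Sharpness]\label{thm:lower}
Let $H$ be the space of symmetric $p$-tensors on $\R^d$, let $\pi(w)=w^{\otimes p}$, and let $L=\varepsilon G$ have $n=d$ rows. Then
\[
\liminf_{R\to\infty}\ \varepsilon R\ \PP\{K_\B(L)>R\}\ge\sqrt{2/\pi}\ p^{(d-1)/2}.
\]
\end{theorem}

\begin{proof}
The coordinates $f_1,\dots,f_d$ of $Gw^{\otimes p}$ are independent Gaussian forms with covariance $\langle w,w'\rangle^p$. The first $d-1$ of them almost surely have finitely many common zeros $\pm w_1,\dots,\pm w_Y$ on the unit sphere, and $\mathbb EY=p^{(d-1)/2}$ by the theorem of Kostlan, Shub and Smale \cite{SS}. Put $\mu=\min_{|w|=1}|Lw^{\otimes p}|$. Almost surely
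\[
0<\mu\le\varepsilon\min_j|f_d(w_j)| .
\]

Let $u=w^{\otimes p}$ attain the minimum. By the first-order condition, the projection of $L^\top Lu$ onto $T_w$ is $\mu^2u$. The tangent space is constant along the ray through $u$ and has dimension $d$. With $y=Lu/\mu$, the curve $h_t=\rho(t)u$ therefore solves \eqref{eq:flow} when $\dot\rho=\mu-\mu^2\rho$. For small $\rho(0)>0$ it is admissible, and $\rho(t)\to1/\mu$. So $K_\B(L)\ge1/\mu$.

Given $f_1,\dots,f_{d-1}$, the variables $f_d(w_j)$ are standard Gaussian, and no two have correlation $\pm1$. The Bonferroni inequalities show that the conditional probability of $\min_j|f_d(w_j)|<s$ is $\sqrt{2/\pi}\,Ys+O(s^2)$ as $s\to0$. Take $s=1/(\varepsilon R)$ and apply Fatou's lemma.
\end{proof}

\subsection{Summary}
The worst-case escape probability decays like $1/R$. For $p,d\ge2$, the best constant that is valid for all $W$, $N$ and $n$ is $p^{\Theta(d)}$.

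\section{Containment for Transformers}\label{sec:trans}

We first show why the hypotheses above are needed, and then return to ordinary samples.

\subsection{Three Failures of Containment}\label{sec:fail}

\begin{example}[Exceptional Inputs]\label{ex:poly}
Let $h_w(x)=w_1x^1+w_1w_2x^2+w_2x^3$ on $[-1,1]^3$, and let $P$ have a density. The base is a smooth closed surface. Train on the first two coordinate vectors, so that
\[
|r|^2=(w_1-y_1)^2+(w_1w_2-y_2)^2 .
\]
Let $y_1<0$ and $y_2\ne0$, and start with $w_1>0$ and $|r_0|<|y|$. The flow exists for all time, because $\|h_t-h_0\|\le\sqrt t\,|r_0|$. On $w_1=0$ we have $|r|=|y|$, so the set $\{w_1>0,\ |r|\le|r_0|\}$ is closed and invariant. It contains no critical point, since a critical point with $w_1\ne0$ has $w_1=y_1$. Hence the trajectory is unbounded. So \eqref{eq:smg} fails on every nonempty open $X_{\rm OOD}$, for an open set of labels and initializations.
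\end{example}

\begin{example}[A Saturating Softmax Head]\label{ex:soft}
Let $X=[0,3]$, let $P$ be uniform on $[0,1]$, and let
\[
h_w(x)=\frac w{1+e^{w(2-x)}} .
\]
This is attention with logits $(0,w(2-x))$ and values $(w,0)$. For $w\ge2$ and $x\in[0,1]$, differentiation gives
\[
-2\le\partial_w\log h_w(x)\le-\tfrac13,\qquad h_w(1)e^{-w(1-x)}\le h_w(x)\le h_w(1).
\]
So the model is identifiable and has positive Fisher information. Take any sample in $[0,1]$ with zero labels. The flow
\[
\dot w=-\sum_ih_w(x_i)\,\partial_wh_w(x_i)\big/\|\partial_wh_w\|^2
\]
satisfies $0<\dot w\le Cnw$. From $w=2$ it exists for all time and tends to infinity. But $h_w\ge w/2$ on $[2,3]$. Thus \eqref{eq:smg} fails for every sample. This model violates Assumption~\ref{as:tame}.
\end{example}

\begin{example}[Euclidean Training]
Let $h=\beta u\in\R^2$, with weights $u\in\R^2$ and $\beta\in\R$. Let $L$ be any unit row and $y=1$. Run the Euclidean gradient flow from $\beta=0$ and $u=L^\top+Me$, where $e$ is a unit vector in $\ker L$. The quantities $\langle u,e\rangle=M$ and $(Lu)^2-\beta^2=1$ are conserved, and $\beta\,Lu\to1$. So $\beta^2\to(\sqrt5-1)/2$, and eventually $\|h_t\|>M/2$, although $h_0=0$. As $M$ is arbitrary, no bound of the form \eqref{eq:main} holds for this flow.
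\end{example}

\subsection{Transformers on Token Sequences}

Theorem~\ref{thm:main} applies to every definable Transformer on a finite input set, with unrestricted weights, for almost every $L$. The genericity can instead be placed in the architecture.

\begin{corollary}
Let $X$ be finite, let $P$ have full support, and let $\pi$ be definable. For almost every matrix $A\in\R^{X\times X}$, the model $w\mapsto Ah_w$ satisfies \eqref{eq:main} for every ordinary sample. In particular, such matrices exist arbitrarily close to the identity.
\end{corollary}

\begin{proof}
Merge repeated inputs by averaging their labels and weighting the corresponding rows. The flow is unchanged, and $L$ becomes one of countably many surjective matrices. For each of them $A\mapsto LA$ is a linear surjection, so $LA$ is regular for $\pi$ for almost every $A$. When $A$ is invertible, equivalence of norms shows that $L$ is then regular for $A\pi$.
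\end{proof}

\subsection{Ordinary Samples of Continuous Inputs}

Now let $X=[-1,1]^D$ and let $P$ have a density. Its support may be a small region, far from $X_{\rm OOD}$. We consider two classes of networks.
\begin{itemize}
\item[(P)] $h_w(x)$ is polynomial in $(x,w)$, and $\Omega=\R^W$. This includes linear attention with polynomial activations, at any depth and width.
\item[(A)] $h_w(x)=\sum_ia_i\phi_i(x,\theta)$, where the readout $a$ is unrestricted, $\theta$ lies in a compact box $\Theta$ stratified by its faces, and the $\phi_i$ are analytic near $X\times\Theta$. This includes softmax attention, GELU and layer normalization with a positive stabilizing constant.
\end{itemize}

The next lemma is a form of the Bernstein inequality for analytic families \cite{FN,FY}.

\begin{lemma}[Normalized Analytic Families]\label{lem:analytic}
Let $F(x,t)$ be real analytic near $X\times\mathcal T$, where $\mathcal T\subset\R^l$ is compact. The nonzero functions $F(\cdot,t)$, divided by their supremum norms, lie in a compact subset of $C^1(X)$ that consists of analytic functions.
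\end{lemma}

\begin{proof}
It suffices to work near one point $t_0\in\mathcal T$. Expand $F$ in products of Chebyshev polynomials in $x$. The coefficients $c_\alpha(t)$ are holomorphic on a polydisc $\Delta$ about $t_0$, and $\sup_\Delta|c_\alpha|\le C_1e^{-\nu|\alpha|}$ for some $\nu>0$. The ring of germs is Noetherian, so finitely many $c_{\alpha_i}$ generate the ideal of all their germs.

By Cartan's theorem on division with bounds \cite[\S II.D]{GR}, there are a smaller polydisc and a constant $C_2$ such that every bounded holomorphic $c$ on $\Delta$ with germ in this ideal can be written there as $\sum_ib_ic_{\alpha_i}$, with $|b_i|\le C_2\sup_\Delta|c|$. For real $t$ we have $|c_{\alpha_i}(t)|\le2^D\|F(\cdot,t)\|_\infty$. So the normalized functions have Chebyshev coefficients at most $C_3e^{-\nu|\alpha|}$. The functions obeying this bound are analytic and form a compact subset of $C^1(X)$.
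\end{proof}

Call the network \emph{locally pooled} if its input consists of $S$ tokens $x^1,\dots,x^S$, indexed cyclically, and
\[
h_w(x)=\frac1S\sum_{j=1}^S\psi_w(x^j,\dots,x^{j+\kappa}).
\]
A stack of cyclic sliding-window attention layers, with relative positions and mean pooling, has this form. Here $d$ is at most the number of weights of $\psi_w$, whatever $S$ is. In class (P), $d$ is also at most the dimension of the polynomials of the relevant degree on one window, whatever the widths are.

\begin{theorem}[Containment for Almost Every Sample]\label{thm:points}
Let the network belong to class (P) or (A). Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] every $h_w$ is affine in $x$, and $n\ge1$ is arbitrary;
\item[(b)] $n\ge d$;
\item[(c)] the network is locally pooled with $S\ge(2\kappa+1)d$, and $n\ge1$ is arbitrary.
\end{enumerate}
Then for almost every $(x_1,\dots,x_n)\in X^n$ there is $K$ such that \eqref{eq:main} holds for all labels and all horizontal trajectories.
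\end{theorem}

\begin{proof}
\emph{Stage 1: tameness.} Let $\mathcal F$ consist of the functions $\alpha h_w+\alpha'h_{w'}+f$ with $f\in T_w$. Let $\mathcal K$ be the $C^1$ closure of its elements of supremum norm one. Then $\mathcal K$ is a compact set of nonzero analytic functions. In class (P), this holds because $\mathcal F$ lies in a finite-dimensional space of polynomials. In class (A), apply Lemma~\ref{lem:analytic} to the linear combinations of $\phi_i(\cdot,\theta)$, $\phi_i(\cdot,\theta')$ and $\partial_{\theta_j}\phi_i(\cdot,\theta)$ whose coefficient vector has norm one.

A nonzero analytic function has a null zero set, so $\|\cdot\|$ has a positive minimum on $\mathcal K$. If $E$ is evaluation on a fine enough grid, $|E\,\cdot|$ has a positive minimum too. So the inequalities of Assumption~\ref{as:tame} hold on all of $\mathcal F$.

\emph{Stage 2: directions at infinity.} Let $\B_\infty$ be the set of $C^1$ limits of $h_w/|Eh_w|$ as $|Eh_w|\to\infty$. Its elements are nonzero and analytic. Differences of these normalized functions belong to $\mathcal F$, so each $u\in\B_\infty$ is determined by $\xi=Eu$. Write $u=u_\xi$. The map $(\xi,x)\mapsto u_\xi(x)$ is definable, being given by a limit. The points $(0,\xi)$ lie in the frontier of
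\[
\{(1/|Eh_w|,\ Eh_w/|Eh_w|):w\in\Omega,\ Eh_w\ne0\},
\]
a definable set of dimension at most $d$. Hence $\xi$ ranges over a definable set of dimension at most $d-1$.

Apply Theorem~\ref{thm:generic} with $z=(x_1,\dots,x_n)$ in the interior of $X^n$. If $z$ is flat, pass to a subsequence in \eqref{eq:flat}. We obtain $u\in\B_\infty$ and a unit vector $v$ with $u(x_i)=0$ and $v_i\nabla u(x_i)=0$ for all $i$. In particular,
\begin{equation}\label{eq:double}
u(x_1)=\dots=u(x_n)=0,\qquad\nabla u(x_i)=0\ \text{ for some }i.
\end{equation}
By Theorem~\ref{thm:main}, it remains to exclude \eqref{eq:double} for almost every sample.

\emph{Stage 3: the three cases.} In case (a), $u$ is affine, and \eqref{eq:double} would force $u=0$.

In case (b), the set of $(\xi,x_1,\dots,x_n)$ with $u_\xi(x_i)=0$ for all $i$ has dimension at most $d-1+n(D-1)<nD$. Its projection to $X^n$ is null.

In case (c), a function $u$ satisfying \eqref{eq:double} is nonzero and has a zero, so it is nonconstant. As a $C^1$ limit, it is invariant under cyclic shifts, and $\nabla_{x^j}u$ depends only on $x^{j-\kappa},\dots,x^{j+\kappa}$. By shift invariance, none of these partial gradients vanishes identically. Since $S\ge(2\kappa+1)d$, we can choose $d$ of the windows to be disjoint. So the critical set of $u$ has dimension at most $D-d$. The union of these sets over all nonconstant $u_\xi$ has dimension at most $D-1$, and almost every sample avoids it.
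\end{proof}

\subsection{Summary}
Case (b) is a dimension count of the classical kind, and the loss is coercive there. Cases (a) and (c) allow $n$ to be far below $d$, and the bound then comes from the dynamics. In all three cases the loss, the metric and the flow are those of \cite{SMG}, with no perturbation.

\section{Conclusion and Future Research Directions}\label{sec:end}

Horizontal learning does not always contain OOD predictions. For finite-dimensional definable models it does so for almost every observation operator, with finite length and convergence, at every sample size. The theorems bound the predictions; they do not say that the predictions are correct.

\subsection{Frontier 1: Global Attention with Few Samples}
For networks in classes (P) and (A) with global attention and $n<d$, we have not proved containment for ordinary samples. The proof of Theorem~\ref{thm:points} shows that, for almost every sample, escape requires a direction at infinity satisfying \eqref{eq:double}. It remains to decide when such a direction produces an escaping trajectory.

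\subsection{Frontier 2: Sharper Constants}
The constants in Theorem~\ref{thm:points} depend on the sample and are not explicit. Theorems~\ref{thm:upper} and~\ref{thm:lower} leave a constant factor in the exponent undetermined. It would also be useful to know which architectures admit a constant polynomial in $d$ when the initialization is random.

\end{document}
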